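# Learning Equilibria in Matching Markets When the Value of Money Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching platform can learn a stable outcome from noisy ratings with $\widetilde O(\sqrt T)$ cumulative instability if utilities are quasilinear in money, or if there is no money at all (Jagadeesan, Wei, Wang, Jordan and Steinhardt, 2021). We ask what happens when the platform knows only that customers prefer lower prices and providers prefer higher ones. Each pair of agents then has two unknown utility curves, and standard methods give regret of order $T^{2/3}$. We show that the square-root rate survives. For a fixed population of $N$ agents and $M$ admissible prices, our algorithm has regret $\widetilde O(N^4\sqrt{T\log M})$ under arbitrary monotone utilities. This yields $\widetilde O(N^4\sqrt T)$ for Lipschitz utilities on a continuum of prices. Two other features of the quasilinear theory do not survive. Optimistic algorithms incur $\Omega(T^{2/3})$ regret with three agents, and when agents arrive at random, all algorithms incur $\Omega(T^{2/3})$ regret with $O(\log T)$ agents.

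## 1 Introduction

A platform that matches customers to providers sets prices in dollars, but it hears back in ratings. The rate of exchange between the two differs from one person to the next. It also changes with the price, because of budgets, taxes and income effects. A platform that does not know whom its users like is unlikely to know these rates. *Can it learn a stable outcome efficiently without knowing what money is worth to anyone?*

Jagadeesan et al. [JWWJS21] introduced the framework in which we study this question. They charge the platform, in each round, the smallest subsidy that would stabilize its chosen outcome, a quantity they call Subset Instability. They treat two cases: a dollar is worth exactly one unit of utility to everyone, or there are no transfers. In both, playing an outcome that is stable for upper confidence bounds gives regret $\widetilde O(N^{3/2}\sqrt T)$ with $N$ agents over $T$ rounds.

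We let each agent's utility for each partner be an arbitrary unknown monotone function of the price. This is the model of imperfectly transferable utility [CK81, DG85]. For Lipschitz utilities, the two obvious approaches both stop at $T^{2/3}$. Running UCB on a grid of $M$ prices costs $\sqrt{MT}+T/M$. Searching for an equilibrium with few queries avoids the factor $M$. However, a query of accuracy $\delta$ made far from equilibrium costs $\delta^{-2}$, for a total of $\delta^{-2}+\delta T$.

**Complexity of learning a stable outcome.** Our main result is that the square-root rate is nevertheless attainable.

**Theorem 1.1** (Informal; see Theorem 5.1). *For a fixed population and $M$ prices, some algorithm has regret $\widetilde O(N^4\sqrt{T\log M})$ under all monotone utilities. The dependence on $T$ and $M$ is optimal up to factors of $\log T$.*

Two lower bounds show why this does not follow the pattern of the quasilinear case.

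**Theorem 1.2** (Informal; see Theorem 6.2). *There is a market with two customers and one provider, whose utility is known, in which playing stable outcomes for valid upper confidence bounds incurs regret $\Omega(T^{2/3})$, however the bounds are constructed.*

**Theorem 1.3** (Informal; see Theorem 6.3). *If the set of agents present is drawn independently in each round, every algorithm incurs regret $\Omega(T^{2/3})$ on some market with $O(\log T)$ agents.*

| Setting | Regret |
|---|---|
| Quasilinear utilities, any arrivals [JWWJS21] | $\widetilde O(N^{3/2}\sqrt T)$ |
| Monotone utilities, fixed population | $\widetilde O(N^4\sqrt T)$ |
| Monotone utilities, fixed population, optimistic algorithms | $\Omega(T^{2/3})$ and $\widetilde O(N^{4/3}T^{2/3})$ |
| Monotone utilities, random arrivals | $\Omega(T^{2/3})$ and $\widetilde O(N^{4/3}T^{2/3})$ |

*Table 1: The last three rows concern 1-Lipschitz utilities and prices in $[0,1]$.*

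**Designing the algorithm.** The platform must search, but it can afford a precise measurement only at an outcome that is already nearly stable. Three ideas make this possible.

1. We use equilibria of a smoothed market. At such a point, any pair can be tried at a cost comparable to its distance from blocking, even if it belongs to no stable matching.
2. We predict the unknown curves by a weighted vote. We do not bound all of its errors. We bound the errors that contradict one fixed equilibrium, and we show that every unsuccessful attempt contains such an error.
3. We nest searches of different accuracies, so that each fine measurement is prepared by a complete coarser search. The number of coarse searches grows geometrically with the depth of nesting, and their cost falls at the same rate.

### 1.1 Related work

Bandit learning of stable matchings goes back to Das and Kamenica [DK05] and Liu, Mania and Jordan [LMJ20]. Cen and Shah [CS21] add prescribed costs and transfers. The closest work is [JWWJS21], whose feedback model and subsidy objective we adopt. That objective has since been used for Markov matching markets [M+22] and for matched agents who play zero-sum games [AD25]. These three papers use optimism, and the bound of [AD25] grows polynomially with the number of actions available to a pair. We know of no earlier rate below $T^{2/3}$ for nonparametric utility of money.

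Without noise, Alaei, Jain and Malekian [AJM16] construct equilibria for general utilities. Aziz [A26, Appendix E] finds the buyer-optimal equilibrium with polynomially many exact queries. Haslebacher et al. [HLSW25] give related query bounds for fixed points of contractions. In these models a query costs the same wherever it is made. Our difficulty is that its cost depends on the instability of the whole market while it is being answered.

Several of our tools are borrowed. The gain function and the smoothed clearing equations are, up to a change of scale, those of Galichon, Kominers and Weber [GKW15, GKW19]. We compare two solutions by the usual sign argument for order-preserving conservative systems [CT80]. Our predictor adapts Winnow [L88] and prediction with specialists [FSSW97]. Stopping expensive measurements early is familiar from convex bandits [A+11].

Optimism is known to miss instance-optimal rates in linear bandits [LS17]; here it misses the minimax exponent. The cause resembles the cost of monotone arm sequences studied by Chen [C21].

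## 2 Preliminaries

Let $\mathcal I$ and $\mathcal J$ be nonempty sets of customers and providers. Write $\mathcal A=\mathcal I\cup\mathcal J$, $N=|\mathcal A|$ and $P=|\mathcal I||\mathcal J|\le N^2/4$. Prices come from a set $\Pi\subseteq\mathbb R$.

If the pair $e=(i,j)$ matches at price $\tau$, its members receive $u_i(j,\tau)$ and $u_j(i,\tau)$. Utilities are *monotone*: the first is nonincreasing in $\tau$ and the second is nondecreasing. An *outcome* $(X,\pi)$ is a matching $X$ with a price $\pi_e$ for each $e\in X$. We write $U_a$ for the payoff of agent $a$, which is zero if $a$ is unmatched.

The *gain* of $e=(i,j)$ at $p=(p_1,p_2)$ is
$$g_e(p)=\sup_{\tau\in\Pi}\ \min\{u_i(j,\tau)-p_1,\ u_j(i,\tau)-p_2\}.$$
It is nonincreasing in the coordinatewise order and 1-Lipschitz in the sup norm. Adding $\gamma$ to both arguments lowers it by $\gamma$. For $q\in\mathbb R^{\mathcal A}$, put $q_e=(q_i,q_j)$.

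**Definition 2.1.** An outcome is *stable* if $U_a\ge0$ for every agent and $g_e(U_e)\le0$ for every pair.

The second condition says that no pair can find a price at which both members are strictly better off.

## 3 Learning Problem and Feedback Model

In round $t=1,\dots,T$, the platform chooses an outcome for the agents who are present. It then observes a rating $U_a+\epsilon_{a,t}$ from each of them, where the $\epsilon_{a,t}$ are independent, centered and 1-subgaussian. Our lower bounds use standard Gaussian noise. Unless we say otherwise, all agents are present in every round.

Utilities are unknown, monotone and take values in $[-1,1]$. We consider two classes:

- **Finite price lists.** Here $|\Pi|=M$, with no further assumption.
- **Lipschitz utilities.** Here $\Pi=[0,1]$, and utilities are $L$-Lipschitz in the price for a known $L>0$.

## 4 Measuring Approximate Stability

**Definition 4.1.** The *instability* of an outcome is
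$$I(X,\pi)=\min\Big\{\sum_a s_a\ :\ s\ge0,\ \ U+s\ge0,\ \ g_e\big((U+s)_e\big)\le0\ \text{ for all } e\Big\}.$$
The regret $R_T$ is the total instability over $T$ rounds.

Subsidies are measured in units of utility. For quasilinear utilities and $\Pi=\mathbb R$, this is the subsidy form of Subset Instability in [JWWJS21]. For $|\Pi|=1$, it is their NTU Subset Instability.

**Lemma 4.2.** *Let $q\ge0$ and $\gamma\ge0$ satisfy $g_e(q_e)\le\gamma$ for all $e$. Then every outcome has*
$$I\le N\gamma+\sum_a(q_a-U_a)_+ .$$
*In particular, $I\le2N$ always.*

*Proof.* The subsidies $s_a=(q_a+\gamma-U_a)_+$ are feasible. For the last claim, take $q\equiv1$ and $\gamma=0$. ∎

Lipschitz utilities reduce to finite lists. Restricting $[0,1]$ to the midpoints of $M$ equal intervals lowers each gain by at most $L/M$. Instability in the full market therefore exceeds instability in the restricted market by at most $NL/M$.

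## 5 Regret Bounds

**Theorem 5.1.** *For monotone utilities on $M$ prices, the algorithm* MatchSearch *of Section 5.1 satisfies*
$$\mathbb E R_T=O\Big(NP^{3/2}\sqrt{T\log(2M)}\,\log^2(NT)\Big).$$
*For $L$-Lipschitz monotone utilities on $[0,1]$, the same bound holds with $M=\lceil LT\rceil$.*

The second statement follows from the first by the reduction above, so we take $\Pi$ finite.

### 5.1 Algorithm

Let $\Lambda=8\ln(NT)$ and $c_n=\sqrt{\Lambda/n}$. Let $\mathcal G$ be the event that, for every agent, every $n$ and every window of $n$ consecutive rounds, the average noise is at most $c_n$ in absolute value. A union bound gives
$$\Pr(\mathcal G^c)\le2NT^2e^{-\Lambda/2}\le 1/(NT).$$
Thus $\mathcal G^c$ contributes at most 2 to the expected regret. If $\mathcal G$ fails and an instruction cannot be carried out, the algorithm plays the empty matching from then on.

Fix a target accuracy $\eta\le1/4$ that is an integer power of two. Set
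$$h=\eta^2/512,\qquad \Gamma=h\mathbb Z\cap[0,2],\qquad V=h\mathbb Z\cap[-2,2].$$

**Scores and models.** Pairs far from blocking are expensive to try, so we measure them less precisely. A change of scale expresses this. Let $S(x)=\operatorname{sign}(x)\sqrt{|x|}$, and call $G_e=S\circ g_e$ the *score* of $e$. On $[0,2]^2$ the score is nonincreasing, with values in $[-2,1]$. Considering equal and opposite signs separately gives
$$|S(x)-S(x')|\le\min\Big\{\sqrt{2|x-x'|},\ \frac{2|x-x'|}{|S(x')|}\Big\}.\tag{1}$$

A *model* $m$ assigns to each pair a nonincreasing function $m_e:\Gamma^2\to V$, intended as a guess for $G_e$.

For $z\in[0,2]^2$ and $\xi\in[0,1)$, let $z^\xi\in\Gamma^2$ have coordinates $h\lfloor z_1/h+\xi\rfloor$ and $h\lfloor z_2/h+\xi\rfloor$. Given $q\in[0,2]^{\mathcal A}$, the points $q_e^\xi$ are the *corners* of $q$ for the pair $e$. Each pair has at most three corners. By (1), each corner $p$ satisfies
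$$|G_e(p)-G_e(q_e)|\le\eta/16.\tag{2}$$
A *table* $y$ at $q$ gives a value $y_e(p)\in V$ at each corner. Any model restricts to a table.

**Clearing a smoothed market.** Given $q$ and a table $y$, define
$$\bar y_e=\int_0^1y_e(q_e^\xi)\,d\xi,\qquad \bar y_a=-\sqrt{q_a}.$$
A *block* $b$ is a pair or a single agent. Its weight is $x_b=N^{2\bar y_b/\eta}$. Put $D_a=x_a+\sum_{e\ni a}x_e$. We say that $(q,y)$ *clears* if $D_a\ge1$ for all $a$, with equality whenever $q_a<2$.

Say that $(p,v)$ *contradicts* $(p^*,v^*)$ if either
$$p\le p^*\text{ and }v<v^*,\qquad\text{or}\qquad p\ge p^*\text{ and }v>v^*.$$
Equivalently, no nonincreasing function passes through both points.

**Lemma 5.2.**

*(a) For every model $m$, there is a $q$ such that $(q,m)$ clears.*

*(b) Suppose $(q,y)$ and $(q^*,y^*)$ clear and $q\ne q^*$. Then for some pair $e$ there are corners $p$ of $q$ and $p^*$ of $q^*$ such that $(p,y_e(p))$ contradicts $(p^*,y^*_e(p^*))$.*

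**Measuring scores.** For a given $q$ and $e=(i,j)$, write
$$w_e(\tau)=\min\{u_i(j,\tau)-q_i,\ u_j(i,\tau)-q_j\}.$$

**Definition 5.3.** A *state* $(q,y,\pi)$ consists of a clearing $(q,y)$ and a price $\pi_e$ for every pair. It is *$\theta$-accurate* if, for every $e$ and each of its corners $p$,
$$|y_e(p)-G_e(p)|\le\theta\qquad\text{and}\qquad S(w_e(\pi_e))\ge G_e(q_e)-\theta.$$

Every state is 4-accurate. An accurate state gives a nearly stable outcome, and it makes further measurement cheap.

**Lemma 5.4.** *Suppose the platform holds a $\theta$-accurate state, where $\theta\ge\eta$.*

*(a) It can construct an outcome with instability at most $32N\theta^2$.*

*(b) Let $\eta\le\theta'\le\min\{\theta,4\}$. On $\mathcal G$, a procedure* Measure *returns $\hat G_e\in V$ and $\pi'_e\in\Pi$ for every pair $e$, such that at each corner $p$,*
$$|\hat G_e-G_e(p)|\le\theta'/4\qquad\text{and}\qquad S(w_e(\pi'_e))\ge G_e(q_e)-\theta'.$$
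*The procedure incurs regret $O\big(NP\Lambda\log(2M)\,\theta^2/\theta'^4\big)$.*

**Predicting scores.** Let $B=\log_{4/3}(2|\Gamma|^2|V|)=O(\log(1/\eta))$.

**Lemma 5.5.** *There is a predictor that, in each step, announces a nonincreasing $m:\Gamma^2\to V$ and is then shown values at up to three points, with the following guarantee. Suppose all shown values agree with a nonincreasing $f:\Gamma^2\to V$. Then for each $p^*\in\Gamma^2$, there are at most $2B$ steps in which $(p,m(p))$ contradicts $(p^*,f(p^*))$ for a point $p$ shown in that step.*

We prove Lemmas 5.2, 5.4 and 5.5 in Appendix A.

**The nested search.** Put $Q=6PB+1$. Let $\rho$ be the least power of two with $\rho^2\ge Q$, so that $\rho\ge4$ and $\rho^2\le4Q$. Let $k$ be the least integer with $\rho^k\eta\ge4$. Level $\ell\in\{0,\dots,k\}$ has accuracy $\eta_\ell=\rho^{k-\ell}\eta$.

The procedure Solve$(\ell,m)$ follows the model $m$, except where measurements at level $\ell$ show it to be wrong.

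> **Solve$(0,m)$.** Find $q$ such that $(q,m)$ clears. Return $q$, the table of $m$ at $q$, and arbitrary prices.
>
> **Solve$(\ell,m)$, for $\ell\ge1$.** Start a new predictor and an empty record $f_e$ for every pair. Repeat the following *pass*.
>
> 1. Let $m'$ be the model announced by the predictors. Set $(q,y,\pi)\leftarrow$ Solve$(\ell-1,m')$.
> 2. Run Measure on this state with $\theta=\eta_{\ell-1}$ and $\theta'=\eta_\ell$, obtaining $\hat G$ and $\pi'$.
> 3. Take each pair $e$ and corner $p$ in turn. Project $m_e(p)$ onto $[\hat G_e-\eta_\ell/2,\ \hat G_e+\eta_\ell/2]$. Project the result onto $[\max_{p'\ge p}f_e(p'),\ \min_{p'\le p}f_e(p')]$, where $p'$ ranges over recorded points. Record the result as $f_e(p)$.
> 4. If $f=y$ at every corner, return $(q,y,\pi')$. Otherwise, show each predictor the recorded values at its pair's corners.
>
> **MatchSearch.** Run Solve$(k,m)$ with $m\equiv0$. Then play the outcome of Lemma 5.4(a) in all remaining rounds. Stop whenever $T$ rounds have elapsed.

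In step 3, an empty maximum is $-\infty$ and an empty minimum is $+\infty$. The second projection keeps the record nonincreasing and never changes an existing entry. All recorded values lie in $V$, because $\eta_\ell/2$ is a multiple of $h$ and the first projection lies between $m_e(p)$ and $\hat G_e$.

### 5.2 Main lemma

**Lemma 5.6.** *On $\mathcal G$, each call* Solve$(\ell,m)$ *makes at most $Q$ passes. The state it returns is $\eta_\ell$-accurate, and at every corner,*
$$\min\{m,\ G+\eta_\ell/4\}\ \le\ y\ \le\ \max\{m,\ G-\eta_\ell/4\}.\tag{3}$$

Inequality (3) says that a coarse search never overcorrects its model. An error found later, at a finer level, can therefore be charged to that model.

*Proof.* We use induction on $\ell$. At level 0 we have $y=m$ and $\eta_0\ge4$, so the claims hold. Let $\ell\ge1$. By induction, Lemma 5.4(b) applies in every pass.

*Accuracy.* For each pair, define the nonincreasing functions
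$$\underline f=\max\big\{G-\eta_\ell,\ \min\{m,G+\eta_\ell/4\}\big\},\qquad \overline f=\min\big\{G+\eta_\ell,\ \max\{m,G-\eta_\ell/4\}\big\}.$$
We claim that $\underline f\le f\le\overline f$ at all recorded points.

The first interval in step 3 contains $[G_e(p)-\eta_\ell/4,\,G_e(p)+\eta_\ell/4]$ and is contained in $[G_e(p)-\eta_\ell,\,G_e(p)+\eta_\ell]$. Hence the first projection lies between $\underline f_e(p)$ and $\overline f_e(p)$. If the second projection raises the value, it raises it to an earlier entry $f_e(p')$ with $p'\ge p$, and
$$f_e(p')\le\overline f_e(p')\le\overline f_e(p).$$
Lowering is symmetric. This proves the claim.

On return, $y=f$ at the corners. The claim gives (3) and the first condition of Definition 5.3. Lemma 5.4(b) gives the second.

*Number of passes.* Suppose the first $n$ passes all fail the test in step 4. Extend the record after these passes to a model $f$: let $f_e(p)$ be the largest value recorded at any $p'\ge p$, or $-2$ if there is none. By Lemma 5.2(a), choose $q^*$ such that $(q^*,f)$ clears.

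Consider one of these passes, with model $m'$ and state $(q,y,\pi)$. For some pair $e$, there are corners $p$ of $q$ and $p^*$ of $q^*$ such that $(p,y_e(p))$ contradicts $(p^*,f_e(p^*))$. If $q\ne q^*$, this is Lemma 5.2(b). If $q=q^*$, it follows from the failed test, with $p=p^*$.

Suppose first that $p\le p^*$ and $y_e(p)<f_e(p^*)$. Since $p$ is a recorded point,
$$y_e(p)<f_e(p^*)\le f_e(p)\le G_e(p)+\eta_\ell\le G_e(p)+\eta_{\ell-1}/4.$$
The left side of (3), for the call Solve$(\ell-1,m')$, now forces $m'_e(p)\le y_e(p)<f_e(p^*)$. In the other case, the right side of (3) similarly forces $m'_e(p)\ge y_e(p)>f_e(p^*)$.

In both cases, $(p,m'_e(p))$ contradicts $(p^*,f_e(p^*))$. There are at most $3P$ choices of $(e,p^*)$. By Lemma 5.5, each occurs in at most $2B$ passes. Thus $n\le6PB$. ∎

### 5.3 Proof of Theorem 5.1

Work on $\mathcal G$. By Lemma 5.6, at most $Q^{k-\ell+1}$ passes are begun at level $\ell$. The measurement in each costs $O(NP\Lambda\log(2M))$ times
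$$\frac{\eta_{\ell-1}^2}{\eta_\ell^4}=\frac{\rho^2}{\rho^{2(k-\ell)}\eta^2}\le\frac{4Q}{Q^{k-\ell}\eta^2}.$$
The factors $Q^{k-\ell}$ cancel. Summing over levels and adding the final phase gives
$$R_T=O\Big(\frac{kQ^2NP\Lambda\log(2M)}{\eta^2}\Big)+32N\eta^2T.\tag{4}$$

Let $\kappa=P^{3/2}\log^2(NT)\sqrt{\log(2M)/T}$. If $\kappa>1/16$, the theorem follows from $R_T\le2NT$. Otherwise, let $\eta$ be the largest power of two with $\eta^2\le\kappa$. Then $k=O(\log(NT))$ and $Q=O(P\log(NT))$, so both terms of (4) are $O(N\kappa T)$. ∎

### 5.4 Lower bound

The factor $\sqrt{T\log M}$ is necessary, because the problem contains noisy binary search.

**Proposition 5.7.** *For $M\ge4$, every algorithm has expected regret $\Omega(\min\{T,\sqrt{T\log M}\})$ on some market with one customer and one provider.*

*Proof.* Draw $\tau^*$ uniformly from $\Pi$. The customer's utility is $\delta$ for $\tau\le\tau^*$ and $-\delta$ otherwise. The provider's is $\delta$ for $\tau\ge\tau^*$ and $-\delta$ otherwise. Every outcome other than a match at $\tau^*$ has instability at least $\delta$.

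The law of the history has divergence at most $\delta^2T$ from its law under zero utilities. By Fano's inequality, any given round uses $\tau^*$ with probability at most $(\delta^2T+\ln2)/\ln M$. For $\delta^2=\min\{1,\ln M/(4T)\}$, this is at most $3/4$. The expected regret is then at least $\delta T/4$. ∎

In particular, on a continuum of prices, monotonicity alone does not permit sublinear regret.

## 6 Extensions

In the quasilinear model, optimism attains the square-root rate and tolerates arbitrary arrivals. We now examine both properties under monotone utilities. As a benchmark, the method of [JWWJS21] gives the following. Proofs for this section are in Appendix B.

**Proposition 6.1.** *For 1-Lipschitz utilities and arbitrary arrivals, UCB on a grid of prices has expected regret $\widetilde O(N^{4/3}T^{2/3})$.*

### 6.1 The limits of optimism

Consider markets with $\Pi=[0,1]$, one provider, and two customers with 1-Lipschitz monotone utilities. The provider's utility is known to equal the price. Call an algorithm *optimistic* if it has two properties:

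1. In each round it plays an outcome that is stable for the provider's known utility and some estimates of the customers' utilities.
2. On every such market, with probability at least $3/4$, these estimates are pointwise upper bounds in all $T$ rounds.

**Theorem 6.2.** *Every optimistic algorithm has expected regret $\Omega(T^{2/3})$ on one of these markets.*

An optimist cannot lower the price until it has ruled out that the unmatched customer would pay more. It must therefore scan the prices from the top, whereas MatchSearch can bisect them and has regret $\widetilde O(\sqrt T)$.

### 6.2 Changing populations

**Theorem 6.3.** *For every $T\ge2$, there are a set of $O(\log T)$ agents and a distribution over its subsets with the following property. If arrivals are drawn independently from this distribution, every algorithm has expected regret $\Omega(T^{2/3})$ for some 1-Lipschitz monotone utilities.*

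Proposition 6.1 matches this bound up to logarithmic factors. In the construction, the arriving agents spell out the binary digits of an equilibrium price. The platform must then learn an entire utility curve, which a fixed population never requires.

## 7 How much does an unknown value of money cost?

For a fixed population, it costs nothing in the exponent of $T$. We have not determined the cost in $N$: our bound has $N^4$, against $N^{3/2}$ for quasilinear utilities. Measuring many pairs at once, or sharing information between restarts, may narrow this gap. We have also counted only regret. Between rounds, MatchSearch solves the clearing equations of a known model exactly, and we make no claim about its running time. Can a polynomial-time algorithm achieve $\widetilde O(N^{3/2}\sqrt T)$ for all Lipschitz monotone utilities?

## A Proofs for Section 5

### A.1 Proof of Lemma 5.2

**Part (a).** The set of $\xi$ with $z^\xi\ne z'^\xi$ has measure at most $\|z-z'\|_1/h$. For a fixed model, $D_a$ is therefore continuous in $q$. By Brouwer's theorem, the map that replaces each $q_a$ by the projection of $q_a+D_a-1$ onto $[0,2]$ has a fixed point.

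No coordinate of this point is zero, since $q_a=0$ gives $x_a=1$ and $D_a>1$. Hence $D_a=1$ when $q_a<2$, and $D_a\ge1$ when $q_a=2$.

**Part (b).** Let $\sigma_a=\operatorname{sign}(q_a^*-q_a)$. If $\sigma_a=1$, then $q_a<2$, so $D_a=1\le D_a^*$. If $\sigma_a=-1$, then likewise $D_a^*=1\le D_a$. Thus
$$0\ \ge\ \sum_a\sigma_a(D_a-D_a^*)=\sum_a\sigma_a(x_a-x_a^*)+\sum_{e=(i,j)}(\sigma_i+\sigma_j)(x_e-x_e^*).$$
The first sum on the right is positive, because $x_a$ is strictly decreasing in $q_a$ and $q\ne q^*$. So some pair has $(\sigma_i+\sigma_j)(x_e-x_e^*)<0$.

If $\sigma_i+\sigma_j>0$, then $q_e\le q_e^*$ and $\bar y_e<\bar y_e^*$. Some $\xi$ therefore has $y_e(q_e^\xi)<y_e^*((q_e^*)^\xi)$. Rounding preserves order, so $q_e^\xi\le(q_e^*)^\xi$, and these are the required corners. The case $\sigma_i+\sigma_j<0$ is symmetric. ∎

### A.2 Proof of Lemma 5.4

By (2) and Definition 5.3,
$$|\bar y_e-G_e(q_e)|\le2\theta.\tag{5}$$
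Put $r_e=\theta+|\bar y_e|$.

**Step 1: Constructing cheap outcomes.** We prove (a) together with the following claim. For each $e$, the platform can construct a matching $X_e\ni e$ such that, with any price $\tau$ on $e$ and the prices $\pi$ on its other pairs,
$$I\le32Nr_e^2+2(-w_e(\tau))_+.\tag{6}$$
If $\theta>1/4$, both statements follow from $I\le2N$. Assume $\theta\le1/4$.

Suppose $q_a=2$ for some $a$. Every pair containing $a$ then has $G_e(q_e)\le-1$, so $\bar y_e\le-1/2$ by (5). This gives $D_a\le N\cdot N^{-1/\eta}<1$, which is impossible. Hence $D_a=1$ for all $a$. In particular $\bar y_e\le0$, and so $g_e(q_e)\le4\theta^2$ for all $e$.

The bipartite matching polytope is integral. There is thus a random matching that contains each pair $e$ with probability $x_e$ and leaves each agent $a$ single with probability $x_a$.

There are fewer than $N^2$ blocks. For any $\lambda>0$, the probability that this matching uses a block of weight below $\lambda/N^2$ is therefore less than $\lambda$. We apply this twice:

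- With $\lambda=1$, there is a matching $X_0$ all of whose blocks have $\bar y_b\ge-\eta\ge-\theta$.
- With $\lambda=x_e$, there is a matching $X_e\ni e$ all of whose blocks have $\bar y_b\ge\bar y_e-\eta\ge-r_e$.

The platform knows the weights, so it can find these matchings.

Now consider a block $b$ with $\bar y_b\ge-r$, where $r\ge\theta$. If $b$ is a single agent $a$, then $q_a\le r^2$. If $b$ is a pair, then $S(w_b(\pi_b))\ge\bar y_b-3\theta\ge-4r$. In either case, its members have $q_a-U_a\le16r^2$. The members of $e$, at price $\tau$, have $q_a-U_a\le-w_e(\tau)$. Lemma 4.2 with $\gamma=4\theta^2$ now gives (a) for $X_0$ and (6) for $X_e$.

**Step 2: The procedure.** Measure treats the pairs one at a time. Fix $e=(i,j)$, and write
$$r=r_e,\qquad g=g_e(q_e),\qquad \alpha=2^{-11}\theta'^2r/\theta.$$
By (5), $g\ge-4r^2$ and $|S(g)|\ge r-3\theta$. Also $\alpha\le\min\{1,r^2\}$, since $\theta'\le\min\{\theta,4\}$ and $\theta\le r\le\theta+2$.

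Begin with all prices as candidates. While candidates remain, *probe* their median $\tau$ by repeatedly playing the outcome in (6). After $n$ rounds of the probe, let $\hat w_i$ and $\hat w_j$ be the average ratings of $i$ and $j$, minus $q_i$ and $q_j$ respectively. Put $\hat w=\min\{\hat w_i,\hat w_j\}$. Stop as soon as
$$c_n\le\alpha\qquad\text{or}\qquad\hat w+c_n<-4r^2.$$
Call the probe *complete* if the first condition holds. If $\hat w_i\le\hat w_j$, discard all candidates at least $\tau$. Otherwise, discard all candidates at most $\tau$.

There are at most $\log_2(2M)$ probes. Let $\hat g$ be the largest final $\hat w$ among complete probes, and let $\pi'_e$ be the price of that probe. Let $\hat G_e$ be a nearest point of $V$ to $S(\hat g)$.

**Step 3: Accuracy.** On $\mathcal G$, monotonicity shows that every price $\tau'$ discarded by a probe has $w_e(\tau')\le\hat w+c_n$. Some probe discards a maximizer of $w_e$. That probe has $\hat w+c_n\ge g\ge-4r^2$, so it is complete. Consequently,
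$$g-\alpha\le\hat g\le w_e(\pi'_e)+\alpha\le g+\alpha.$$
Both $\hat g$ and $w_e(\pi'_e)$ are thus within $2\alpha$ of $g$.

Let $|x-g|\le2\alpha$. If $r\le6\theta$, then (1) gives $|S(x)-S(g)|\le2\sqrt\alpha\le\theta'/8$. If $r>6\theta$, then $|S(g)|\ge r/2$, and (1) gives $|S(x)-S(g)|\le8\alpha/r\le\theta'/8$.

This proves the claim about $\pi'_e$. Rounding to $V$ adds at most $\theta'/16$ to the error, and so does passing to a corner, by (2). This proves the claim about $\hat G_e$.

**Step 4: Cost.** A probe lasts $n\le2\Lambda/\alpha^2$ rounds. By (6), it costs at most $32Nr^2n+2dn$, where $d=(-w_e(\tau))_+\le3$.

If $d\le8r^2$, this is $O(N\Lambda r^2/\alpha^2)$. If $d>8r^2$, the probe stops once $c_n\le d/4$, since then
$$\hat w+c_n\le-d+2c_n\le-d/2<-4r^2.$$
In that case $n\le32\Lambda/d^2$, so $2dn\le8\Lambda/r^2\le8\Lambda r^2/\alpha^2$.

Every probe therefore costs $O(N\Lambda r^2/\alpha^2)=O(N\Lambda\theta^2/\theta'^4)$. Summing over probes and pairs proves (b). ∎

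### A.3 Proof of Lemma 5.5

Order $Z=\Gamma^2\times V$ coordinatewise. Each $z\in Z$ carries two weights $W^+(z)$ and $W^-(z)$, initially 1. Call $z$ *accepted* if
$$\sum_{z'\ge z}W^+(z')>\sum_{z'\le z}W^-(z').$$
The accepted set is closed downward. Announce as $m(p)$ the largest $v$ for which $(p,v)$ is accepted, or $-2$ if there is none. This function is nonincreasing.

For each shown point $p$, mark weights as follows.

- If $m(p)<f(p)$, then $z=(p,m(p)+h)$ is not accepted. Mark $W^+(z')$ for promotion for all $z'\ge z$. Mark $W^-(z')$ for deletion for all $z'\le z$.
- If $m(p)>f(p)$, then $z=(p,m(p))$ is accepted. Mark $W^-(z')$ for promotion for all $z'\le z$. Mark $W^+(z')$ for deletion for all $z'\ge z$.

Then set the weights marked for deletion to zero, and multiply the other marked weights by $4/3$.

Each shown point marks no more weight for promotion than for deletion. With at most three points, the promoted weight is at most three times the deleted weight. The total weight therefore never exceeds its initial value $2|Z|$.

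Fix $p^*$, and consider $W^+(p^*,f(p^*))$. Deleting it would require some $p\le p^*$ with $f(p)<m(p)\le f(p^*)$, which violates monotonicity. It is promoted in every step in which a shown $p\le p^*$ has $m(p)<f(p^*)$. There are at most $\log_{4/3}(2|Z|)=B$ such steps.

The other kind of contradiction can occur only if $f(p^*)<2$. In that case, consider $W^-(p^*,f(p^*)+h)$. Deleting it would require some $p\ge p^*$ with $f(p^*)\le m(p)<f(p)$, which is again impossible. It is promoted whenever a shown $p\ge p^*$ has $m(p)>f(p^*)$. This accounts for at most $B$ further steps. ∎

## B Proofs for Section 6

### B.1 Proof of Proposition 6.1

If $T<N$, use $R_T\le2NT$. Otherwise, restrict to a grid of $M=\lceil(T/N)^{1/3}\rceil$ prices, at a total cost of at most $NT/M$.

For each agent, partner and price with $n$ ratings, keep a confidence interval of width $O(\sqrt{\log(NT)/(n+1)})$. With suitable constants, all intervals are valid with probability at least $1-1/T$. In each round, play an outcome that is stable for the upper endpoints. One exists by deferred acceptance over offers consisting of a partner and a price.

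Apply Lemma 4.2 with $\gamma=0$ and $q$ equal to the optimistic payoffs. It bounds the instability by the sum of the widths in use. There are $2PM$ intervals, used at most $NT$ times in all. By Cauchy–Schwarz, these widths sum to $\widetilde O(\sqrt{PMNT})$. Both costs are $\widetilde O(N^{4/3}T^{2/3})$. ∎

### B.2 Proof of Theorem 6.2

Let $K=\lceil T^{1/3}\rceil$ and $\delta=1/(2K)$. In market $c\in\{0,\dots,K\}$, both customers' utility at price $\tau$ is the projection of $(2c-1)\delta-\tau$ onto $[-\delta,\delta]$. In market 0 this is identically $-\delta$, so each round with a match costs at least $\delta$.

Let $z_t$ be the provider's payoff in round $t$. For $c\ge1$, let $\sigma_c$ be the first round with $z_t<(2c-1)\delta$. In market $c$, such an outcome is blocked by the provider and an unmatched customer at a price slightly above $z_t$. It remains blocked under any valid upper bounds. Hence $\Pr_c(\sigma_c\le T)\le1/4$.

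If $\Pr_0(\sigma_1>T)\ge1/2$, the expected regret in market 0 is at least $\delta T/2=\Omega(T^{2/3})$. Otherwise, since $\sigma_c\le\sigma_1$, we have $\Pr_0(\sigma_c\le T)\ge1/2$ for all $c\ge1$.

Let $n_c$ count the rounds with $z_t\in[(2c-1)\delta,\,2c\delta)$. Before $\sigma_c$, only these rounds distinguish market $c$ from market 0. Each contributes at most $2\delta^2$ to the divergence. Stop the history just before the feedback of round $\sigma_c$, or after round $T$ if that comes first. The chain rule and Pinsker's inequality give
$$2\delta^2\,\mathbb E_0n_c\ \ge\ 2(1/4)^2.$$
The $K$ price intervals are disjoint, and each counted round contains a match. Therefore
$$\mathbb E_0R_T\ \ge\ \delta\sum_{c=1}^K\mathbb E_0n_c\ \ge\ \frac{K}{16\delta}=\Omega(T^{2/3}).\qquad∎$$

### B.3 Proof of Theorem 6.3

**Step 1: The market.** Let $b=\lceil\frac13\log_2T\rceil$, $K=2^b$ and $\delta=1/(32K)$. There are two providers of each type $0,\dots,b$, and one *top* provider of type $b+1$. Every provider's utility equals the price.

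In each round, all providers are present, along with two identical customers of each type $k=1,\dots,b+1$. A customer of type $k$ has utility

- $\frac12-\tau$ with a provider of type $k$,
- $\frac12-\psi_k(\tau)$ with a provider of type $k-1$, and
- $-1$ with any other provider.

For $k\le b$, the population contains two versions of this pair of customers, with $\psi_k(\tau)=\tau/2+\beta_k/8$ for $\beta_k\in\{0,1\}$. Independent fair coins determine which versions arrive.

Only $\psi_{b+1}$ is unknown. For $\omega\in\{0,1\}^K$, set
$$\psi_{b+1}(\tau)=\frac\tau4+\sum_{c=0}^{K-1}\omega_c\Big(\delta-\frac14\Big|\tau-\frac c{4K}\Big|\Big)_+.$$
The bumps are positive on disjoint intervals. Every $\psi_k$ is nonnegative, nondecreasing and $\frac12$-Lipschitz. The population has $6b+5$ agents.

Define $z_0=0$ and $z_k=\psi_k(z_{k-1})$. All these numbers lie in $[0,\frac14]$. Moreover $z_b=c/(4K)$, where $c=\sum_{k\le b}\beta_k2^{k-1}$ is uniform on $\{0,\dots,K-1\}$. Thus $z_{b+1}=z_b/4+\omega_c\delta$.

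**Step 2: Stability determines the top price.** Consider an outcome with instability $\varepsilon<1/8$. No match with utility $-1$ occurs in it, and no pair has a price at which both members gain more than $\varepsilon$. Say that a provider of type $k$ is *matched upward* if the partner has type $k+1$. We prove two claims by induction on $k$.

*(i) A provider of type $k$ who is not matched upward earns at most $z_k+4\varepsilon$.*

This is clear for an unmatched provider, which covers $k=0$. Otherwise the provider is matched to a type-$k$ customer at some price $p$. Then some provider of type $k-1$ is not matched upward, and earns $p'\le z_{k-1}+4\varepsilon$. This provider gains more than $\varepsilon$ at prices just above $p'+\varepsilon<1$, so the customer cannot. Hence
$$p\le\psi_k(p'+\varepsilon)+\varepsilon\le z_k+4\varepsilon.$$

*(ii) A provider of type $k$ who is matched upward, or is the top provider, earns at least $z_k-4\varepsilon$.*

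This is clear for $k=0$. For $k\ge1$, some type-$k$ customer has no type-$k$ partner. She is either unmatched or, by induction, pays at least $z_{k-1}-4\varepsilon$ to a provider of type $k-1$. In both cases her payoff is at most $\frac12-z_k+2\varepsilon$. If our provider earned $p<z_k-4\varepsilon$, both would gain more than $\varepsilon$ at any price in $(p+\varepsilon,\ z_k-3\varepsilon)$, a contradiction.

Both claims apply to the top provider. Every outcome therefore satisfies
$$I\ \ge\ \min\Big\{\frac18,\ \frac14|U_{\rm top}-z_{b+1}|\Big\}.\tag{7}$$

**Step 3: Reduction to testing.** Draw $\omega$ uniformly. In a round with index $c$, the platform's outcome determines $U_{\rm top}$. It defines a guess of $\omega_c$, according to which of $z_b/4$ and $z_b/4+\delta$ is nearer. By (7), a wrong guess costs at least $\delta/8$.

Let $\mathbb P_\omega$ be the law of the history, and let $\omega^c$ be $\omega$ with bit $c$ flipped. At most two ratings per round depend on $\omega$. Each depends on at most one bit, which shifts its mean by at most $\delta$. For every $\omega$, it follows that
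$$\sum_c\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^c})\le\delta^2T.$$
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^c}$, averaged over $\omega$ and $c$, is at most $\sqrt{\delta^2T/(2K)}\le1/2$.

The index of each round is uniform and independent of $\omega$ and of the past. Pairing $\omega$ with $\omega^c$ shows that each round's guess is wrong with probability at least $1/4$. The expected regret, averaged over $\omega$, is at least $\delta T/32=\Omega(T^{2/3})$. ∎
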